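# A SHORT PROOF OF A SHARP BOUND FOR DOUBLY POSITIVE SEMIDEFINITE RELAXATIONS OF BINARY QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fu, Ge and Ye compared the basic and the doubly-positive semidefinite programming (SDP) relaxations for maximizing a quadratic function over $\{-1,1\}^n$. They proved that the second value is at least $2/\pi$ times the first when the homogenized objective matrix is positive semidefinite, and at least $0.878$ times the first when it is a graph Laplacian with nonnegative weights. Their proof rests on Gaussian rounding and on inequalities of Nesterov and of Goemans and Williamson. We prove both statements with a single convex combination of two matrices. The argument raises both constants to $8/9$, which is best possible in both cases. For these problems, then, double positivity lowers the bound by at most $1/9$, or about 11%. The bound extends to box-constrained problems with diagonal quadratic constraints and a positive semidefinite objective matrix, and to a binary quartic model whose objective is nonnegative at the all-ones vector.

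*Mathematics subject classification:* 90C20, 90C22, 90C26.

*Key words:* Doubly nonnegative matrix, Semidefinite relaxation, Valid cut, Triangle inequality.

## 1. Introduction

We begin with a feasible quadratically constrained quadratic program (QCQP)

$$\begin{aligned} \text{Maximize}\quad & x^TQ_0x+c_0^Tx\\ \text{Subject to}\quad & x^TQ_ix+c_i^Tx=b_i,\quad i=1,\dots,m,\\ & -e\le x\le e. \end{aligned}\tag{1.1}$$

Here the $Q_i$ are symmetric $n\times n$ matrices and $e=(1,\dots,1)^T\in\Re^n$. Writing $A\cdot B$ for the entrywise inner product and replacing $xx^T$ by a symmetric variable $X$ leads to the basic SDP relaxation

$$\begin{aligned} \text{Maximize}\quad & Q_0\cdot X+c_0^Tx\\ \text{Subject to}\quad & Q_i\cdot X+c_i^Tx=b_i,\quad i=1,\dots,m,\\ & X_{jj}\le1,\quad j=1,\dots,n,\\ & M:=\begin{bmatrix}X&x\\x^T&1\end{bmatrix}\succeq0. \end{aligned}\tag{1.2}$$

One may instead lift the nonnegative vector $y=(x+e)/2$ and require the lifted matrix to be nonnegative too. With

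$$g_i(Y,y):=4Q_i\cdot Y+(2c_i^T-4e^TQ_i)y+e^TQ_ie-c_i^Te,$$

this gives the *doubly-positive* relaxation

$$\begin{aligned} \text{Maximize}\quad & g_0(Y,y)\\ \text{Subject to}\quad & g_i(Y,y)=b_i,\quad i=1,\dots,m,\\ & Y_{jj}\le y_j\le1,\quad j=1,\dots,n,\\ & Z:=\begin{bmatrix}Y&y\\y^T&1\end{bmatrix}\succeq0,\\ & Y_{ij}\ge0,\quad 1\le i<j\le n. \end{aligned}\tag{1.3}$$

How much do the extra constraints gain? Fu, Ge and Ye [2] showed that (1.3) amounts to (1.2) with a family of valid cuts, and that the cuts gain nothing for homogeneous problems; see also Guo et al. [4]. Their main quantitative result [2, Theorem 4.1] concerns maximization over $\{-1,1\}^n$, with lifted objective $Q\cdot M$. It says that the cuts retain at least a fraction $2/\pi$ of the basic value if $Q\succeq0$, and at least $0.878$ of it if $Q$ is a Laplacian with nonnegative edge weights.

The proof in [2] applies $\frac2\pi\arcsin$ entrywise to an optimal matrix. It obtains feasibility from Sheppard's Gaussian formula [8], the first constant from Nesterov [7], and the second from Goemans and Williamson [3]. Alternatively, one can quote the approximation theorems of [3, 7] outright, since every relaxation bounds the binary optimum from above. Both routes depend on the analysis of hyperplane rounding.

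In this paper we avoid that analysis. If $M^*$ solves the basic relaxation of the binary problem and $J$ is the all-ones matrix, then

$$\tfrac89M^*+\tfrac19J$$

already satisfies every cut. This proves both cases of the theorem at once, with the optimal constant $8/9$ (Theorem 3.1).

Mixing an SDP solution with a fixed matrix is a familiar device. Zwick [10] and Ye [9] mix with the identity before rounding. The closest earlier argument we know is that of Laurent and Varvitsiotis [6, proof of Theorem 3.6]. It shows that $\frac23M+\frac13I$ satisfies all triangle inequalities whenever $M\succeq0$ has unit diagonal. This yields the constant $2/3$ for $Q\succeq0$. For the Laplacian of a single edge, however, that mixture retains only $5/6<0.878$ of the optimal value. Our contribution is to use $J$ in place of $I$. To our knowledge, the resulting bound is new.

Section 2 recalls how the cuts arise. Section 3 contains the main proof and can be read on its own. Section 4 treats diagonal constraints and a quartic model. None of our proofs uses a result from the references.

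## 2. Valid Cuts and Homogeneous QCQP

Linearizing $(1+x_i)(1+x_j)\ge0$ gives the cuts

$$1+X_{ij}+x_i+x_j\ge0,\qquad 1\le i<j\le n.\tag{2.1}$$

The next statement combines Theorems 2.1 and 3.1 of [2]. We include it for completeness. The proof is their change of variables, written as the standard congruence between $\pm1$ and $0/1$ models (cf. Laurent et al. [5]).

**Proposition 2.1.** *Model* (1.3) *has the same optimal value as* (1.2) *with the cuts* (2.1). *If $c_0=\dots=c_m=0$, this is also the optimal value of* (1.2) *alone.*

*Proof.* The matrix $S=\begin{bmatrix}2I&-e\\0&1\end{bmatrix}$ is invertible, so the substitution $M=SZS^T$ is a bijection under which $M\succeq0$ if and only if $Z\succeq0$. It reads

$$X=4Y-2ye^T-2ey^T+ee^T,\qquad x=2y-e.$$

Hence $Q_i\cdot X+c_i^Tx=g_i(Y,y)$ for $i=0,\dots,m$, and

$$1-X_{jj}=4(y_j-Y_{jj}),\qquad 1+X_{ij}+x_i+x_j=4Y_{ij}.$$

These identities match the objectives and all constraints except $y_j\le1$. That one is redundant because $y_j^2\le Y_{jj}\le y_j$.

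If every $c_i$ vanishes, replacing $(X,x)$ by $(X,0)$ preserves feasibility and the objective value in (1.2). The cuts then hold because $X_{ij}^2\le X_{ii}X_{jj}\le1$. □

## 3. How Much the Doubly-Positive Model Can Gain

Let $Q$ be a symmetric matrix of order $n+1$, and let $M$ be partitioned as in (1.2). The two binary models compared in [2, Theorem 4.1] are

$$\begin{aligned} v_b^*:=\quad\text{Maximize}\quad & Q\cdot M\\ \text{Subject to}\quad & M_{jj}=1,\quad j=1,\dots,n+1,\\ & M\succeq0, \end{aligned}\tag{3.1}$$

and

$$\begin{aligned} v_p^*:=\quad\text{Maximize}\quad & Q\cdot M\\ \text{Subject to}\quad & M_{jj}=1,\quad j=1,\dots,n+1,\\ & M\succeq0,\\ & 1+X_{ij}+x_i+x_j\ge0,\quad 1\le i<j\le n. \end{aligned}\tag{3.2}$$

Both feasible sets are compact and contain the all-ones matrix $J$ of order $n+1$.

**Theorem 3.1.** *For every symmetric $Q$,*

$$v_b^*\ \ge\ v_p^*\ \ge\ \tfrac89v_b^*+\tfrac19\,Q\cdot J.\tag{3.3}$$

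*In particular, if $Q$ is positive semidefinite or is a graph Laplacian, then*

$$v_b^*\ \ge\ v_p^*\ \ge\ \tfrac89v_b^*\ \ge\ 0.878\,v_b^*\ \ge\ \tfrac2\pi v_b^*.\tag{3.4}$$

*Proof.* Adding constraints gives $v_b^*\ge v_p^*$. For $i<j\le n$, let $w\in\Re^{n+1}$ be the indicator vector of $\{i,j,n+1\}$. If $M$ has unit diagonal, then $w^TMw=3+2(X_{ij}+x_i+x_j)$. So the cut for $i,j$ says exactly that $w^TMw\ge1$.

Let $M^*$ be optimal for (3.1), and put $N=\frac89M^*+\frac19J$. Then $N\succeq0$ has unit diagonal. Since $w^TM^*w\ge0$ and $w^TJw=9$, we have $w^TNw\ge1$ for every such $w$. Thus $N$ is feasible for (3.2), and $v_p^*\ge Q\cdot N$ is the right inequality in (3.3).

Finally, $Q\cdot J$ is the sum of the entries of $Q$. It is nonnegative if $Q\succeq0$ and zero if $Q$ is a Laplacian. In both cases $v_b^*\ge Q\cdot J\ge0$, and (3.4) follows. □

Writing a triangle inequality as $w^TMw\ge1$ is standard; see Deza and Laurent [1]. Note that the edge weights of the Laplacian may have either sign.

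The triangle example of [2] shows that $8/9$ cannot be raised in either case. Take $n=2$ and $Q=3I-J$, which is the Laplacian of a triangle with unit weights and is positive semidefinite. With $w=(1,1,1)^T$, every $M$ with unit diagonal satisfies

$$Q\cdot M=9-w^TMw.$$

Hence $v_b^*=9$, attained at $M=Q/2$. The cut forces $v_p^*\le8$, so $v_p^*=8$ by the theorem. For $n>2$, place the triangle on the indices $1,2,n+1$, extend $Q$ by zeros, and extend $M$ by an identity block.

It is remarked in [2] that the bounds survive the further cuts

$$1+X_{ij}+X_{jk}+X_{ik}\ge0,\qquad 1\le i<j<k\le n.$$

So does Theorem 3.1: take $w$ to be the indicator vector of $\{i,j,k\}$. Our argument uses the fact that the three nonzero entries of $w$ have the same sign. Unlike hyperplane rounding, it does not cover arbitrary valid inequalities or produce a near-optimal binary vector. Neither is needed to compare (3.1) with (3.2).

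## 4. Extensions to Diagonal Constraints and Quartic Optimization

### 4.1. Diagonal quadratic constraints

A second remark in [2] carries the constant $2/\pi$ over to (1.2) with diagonal constraints. Here $J$ need not be feasible, so we use a rank-one matrix with the same diagonal as $M^*$.

**Proposition 4.1.** *Suppose that $Q_i$ is diagonal and $c_i=0$ for $i=1,\dots,m$, and let $Q\succeq0$ have order $n+1$. Let $v_b^*$ and $v_p^*$ be the maxima of $Q\cdot M$ over the feasible set of* (1.2), *without and with the cuts* (2.1) *respectively. Then $v_b^*\ge v_p^*\ge\frac89v_b^*$.*

*Proof.* Only the second inequality needs proof. Let $M^*$ attain $v_b^*$, and put

$$d_j=\sqrt{M^*_{jj}}\in[0,1]\quad(j=1,\dots,n+1),\qquad N=\tfrac89M^*+\tfrac19dd^T.$$

Then $N\succeq0$ has the same diagonal as $M^*$, so it is feasible for (1.2). Also $Q\cdot N\ge\frac89v_b^*$, since $d^TQd\ge0$.

To check the cut for $i<j$, let $s=1+X^*_{ij}+x_i^*+x_j^*$, and let $w$ be the indicator vector of $\{i,j,n+1\}$. From $0\le w^TM^*w=d_i^2+d_j^2-1+2s$ we get

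$$2s\ \ge\ 1-d_i^2-d_j^2\ =\ (1-d_i^2)(1-d_j^2)-d_i^2d_j^2\ \ge\ -d_id_j.$$

Since $d_{n+1}=1$, $1+d_i\ge2d_i$ and $1+d_j\ge2d_j$, the left side of the cut at $N$ is

$$\tfrac19\big(8s+(1+d_i)(1+d_j)\big)\ \ge\ \tfrac19(-4d_id_j+4d_id_j)=0.$$

Hence $v_p^*\ge Q\cdot N\ge\frac89v_b^*$. □

### 4.2. Binary quartic optimization

Following [2, Section 5.2], we now maximize

$$f(x)=\mathcal F\cdot x^{\otimes4}+x^TAx+c$$

over $\{-1,1\}^n$, where $\mathcal F$ is a symmetric fourth-order tensor and $A$ is a symmetric matrix. Replace $x^{\otimes4}$ by a symmetric tensor variable $\mathcal X$, and $xx^T$ by a symmetric matrix variable $W$. Let $\mathbf M(\mathcal X)$ be the $n^2\times n^2$ matrix with entry $\mathcal X_{ijk\ell}$ in row $(i,j)$ and column $(k,\ell)$. Let $\mathbf V(W)$ be the vector with entry $W_{ij}$ in position $(i,j)$. The basic relaxation is

$$\begin{aligned} \text{Maximize}\quad & \mathcal F\cdot\mathcal X+A\cdot W+c\\ \text{Subject to}\quad & M:=\begin{bmatrix}\mathbf M(\mathcal X)&\mathbf V(W)\\ \mathbf V(W)^T&1\end{bmatrix}\succeq0,\\ & M_{jj}=1,\quad j=1,\dots,n^2. \end{aligned}\tag{4.1}$$

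The strengthened relaxation adds the cuts (2.1) for this $M$, with $n^2$ in place of $n$.

**Proposition 4.2.** *If $f(e)\ge0$, then the value of the strengthened relaxation is at least $8/9$ times the value of* (4.1).

*Proof.* The point $(\mathcal X,W)=(e^{\otimes4},ee^T)$ is feasible for (4.1), with $M=J$ and objective value $f(e)$. Combine an optimal solution of (4.1) with this point, using weights $8/9$ and $1/9$. The result is feasible by convexity and satisfies the cuts as in the proof of Theorem 3.1. The objective is affine and $f(e)\ge0$, so the claim follows. □

The objective of (4.1) equals $P\cdot M$, where

$$P=\begin{bmatrix}\mathbf M(\mathcal F)&\frac12\mathbf V(A)\\ \frac12\mathbf V(A)^T&c\end{bmatrix},$$

and $f(e)=P\cdot J$. The hypothesis therefore holds whenever $P\succeq0$, which is the case in which [2, Theorem 4.1] gives the constant $2/\pi$.
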